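# Solving the subproblems of the Method of Moving Asymptotes in nearly linear time at an accelerated, condition-free rate

Claude

*Autonomous unpublished manuscript*

**Abstract**

A randomized strategy for solving the subproblems of the Method of Moving Asymptotes (MMA) is presented. Let $N$ be the number of nonzero coefficients of a feasible subproblem that has the usual move limits and no artificial variables. With high probability, relative accuracy $\varepsilon$ in the objective function and in every constraint is reached in $\tilde O(N\varepsilon^{-1/2})$ operations on real numbers. Only logarithms of $N$, $\varepsilon$ and the failure probability are hidden. The bound involves no condition number, no bound on the multipliers and no constraint qualification. With $m$ artificial variables, $\tilde O(m/\varepsilon)$ operations are added. The strategy uses the closed-form minimizers of the classical dual approach, but updates each variable on its own random clock. A smaller exponent than $1/2$ would improve Sherman's bound for box-simplex games. The algorithm is sequential and returns a primal solution only. No numerical tests are reported.

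**Keywords:** nonlinear programming, Method of Moving Asymptotes, dual problem, acceleration, nearly linear time.

**AMS Classification:** 49M29, 65K05, 68W20, 90C25, 90C30.

## 1 Introduction

This work concerns the cost of the subproblems generated by the Method of Moving Asymptotes (MMA). The method is a standard tool of structural optimization for problems of the form

$$\text{minimize } f_0(x)\quad\text{subject to}\quad f_i(x)\le 0,\ \ i=1,\dots,m,\qquad x^{min}\le x\le x^{max}, \tag{1}$$

with $x\in\mathbb R^n$. At each iteration, every $f_i$ is replaced by a separable, convex, rational model.

Svanberg [19] introduced the MMA in 1987, generalizing CONLIN [9], and solved its subproblems through their duals. He later proposed a primal-dual interior-point solver [20] and a globally convergent conservative version [21]. In 2010, Gomes-Ruggiero, Sachine and Santos [11] returned to the dual with a first-order trust-region scheme whose steps have a closed form. They also relaxed the conservative condition by a summable sequence. Their solver took less time than the interior-point one in most of their tests, which had $m=2$. They gave no bound on its cost. Complexity results for related outer methods, such as [3], count subproblems and leave their solution aside.

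This raises the question of how fast closed-form steps can solve an arbitrary MMA subproblem, including one with very many constraints. Existing tools have the following limitations.

* Interior-point methods depend only logarithmically on the accuracy, but they solve linear systems.
* Accelerated dual methods [16] have the rate $\varepsilon^{-1/2}$, with a constant that depends on the curvature of the dual function and on the size of the multipliers.
* Bregman gradient methods [2] can remove such constants, but have the rate $\varepsilon^{-1}$ and cannot be accelerated in general [6].
* The nearly linear time algorithms for packing linear programs [1] and for box-simplex games [17] have the rate $\varepsilon^{-1}$. The faster solver for regularized games in [13] needs the entropic regularization to dominate the quadratic one, whereas an MMA subproblem has only the latter.
* The rate $\varepsilon^{-2/3}$ of [14] concerns games on balls and simplices, and counts matrix-vector products rather than time.

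We prove that the accelerated rate can be obtained with no constant that depends on the data. Consider a feasible subproblem with $N$ nonzero coefficients and the usual move limits. With high probability, it is solved to relative accuracy $\varepsilon$ in $\tilde O(N\varepsilon^{-1/2})$ operations, which is the cost of $\tilde O(\varepsilon^{-1/2})$ evaluations of the dual function. Artificial variables add $\tilde O(m/\varepsilon)$ operations (Theorem 2). We know of no earlier bound for this problem that is nearly linear in $N$, independent of the data, and has an exponent below one.

The idea is the following. In the dual approach, each variable is determined by two weighted sums of coefficients. An accelerated step is stable only if these sums change slowly in relative terms. At any given moment this may fail for some variable, which slows down every method that moves all variables together. If the sums only increase, however, the total relative change of each one is logarithmic. We therefore give each variable a random clock that runs faster while its own sums change quickly.

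Several ingredients come from earlier work. Accelerated coordinate descent on an exponential penalty is used in [1]. Sampling guided by the current multipliers appears in [15, 18], and acceleration driven by Poisson clocks in [7]. Lemma 1 adapts the convex-combination argument of [8] to varying rates. Exp-concavity is used as in [12], and the clocks are simulated as in [10]. The new elements are the choice of the rates, the logarithmic bound on their integrals, and a form of the rates that can be simulated exactly at the cost of one column per update.

Operations are counted in real arithmetic. A square root, an exponential, a logarithm and a uniform random number each have unit cost. The notation $\tilde O$ hides powers of logarithms of the size, the accuracy and the failure probability.

The text is organized as follows. Section 2 recalls the subproblem and fixes the measure of accuracy. The algorithm is described in Section 3 and analyzed in Section 4. It is applied to the MMA subproblems in Section 5. Section 6 treats the outer iterations, and Section 7 contains final remarks.

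## 2 The MMA subproblem

Let $x^\circ$ be the current iterate. In the notation of [11, 21], the subproblem is

$$\begin{array}{ll}\text{minimize} & g_0(x)+\sum_{i=1}^m\theta_i(y_i)\\ \text{subject to} & g_i(x)-y_i\le 0,\quad i=1,\dots,m,\\ & \alpha\le x\le\beta,\quad y\ge 0,\end{array} \tag{2}$$

where $\theta_i(y)=c_iy+\frac12d_iy^2$ with $c_i,d_i>0$, and

$$g_i(x)=r_i+\sum_{j=1}^n\left(\frac{p_{ij}}{u_j-x_j}+\frac{q_{ij}}{x_j-l_j}\right),\qquad p_{ij},q_{ij}\ge 0. \tag{3}$$

We assume $l<\alpha\le x^\circ\le\beta<u$ and the usual *move limits*

$$u_j-\beta_j\ge 0.1\,(u_j-x_j^\circ),\qquad \alpha_j-l_j\ge 0.1\,(x_j^\circ-l_j). \tag{4}$$

Accuracy is measured against the scales

$$s_i=\sum_{j=1}^n s_{ij},\qquad s_{ij}=\frac{p_{ij}}{u_j-x_j^\circ}+\frac{q_{ij}}{x_j^\circ-l_j},\qquad i=0,\dots,m,$$

which we assume positive. By (4), each fraction in (3) is at most ten times its value at $x^\circ$. Hence, on the box,

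$$r_i\le g_i(x)\le r_i+10s_i,\qquad g_i(x^\circ)=r_i+s_i. \tag{5}$$

For the models of [11, 21], with asymptotes $x^\circ\pm\sigma$ and parameters $\rho_i$, one has
$$s_i=\sum_j\sigma_j\left|\frac{\partial f_i}{\partial x_j}(x^\circ)\right|+\frac{n\rho_i}{2}.$$

Let $N_j\ge1$ be the number of indices $i$ with $s_{ij}>0$, and put

$$N=\sum_jN_j,\qquad \omega_j=\max_{0\le i\le m}\frac{s_{ij}}{s_i}\le 1.$$

Thus $\omega_j$ is the largest share of the variable $x_j$ in any model. In the original MMA, $N$ is the number of nonzero first derivatives. If every $\rho_i$ is positive, then $N=(m+1)n$.

The dual approach rests on one formula. For $P,Q>0$, the minimizer of $P/(u_j-x_j)+Q/(x_j-l_j)$ on $[\alpha_j,\beta_j]$ is the projection onto that interval of

$$\frac{\sqrt P\,l_j+\sqrt Q\,u_j}{\sqrt P+\sqrt Q}. \tag{6}$$

Taking $P=p_{0j}+\sum_i\lambda_ip_{ij}$ and $Q=q_{0j}+\sum_i\lambda_iq_{ij}$ gives the dual function and its gradient in $O(N)$ operations.

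## 3 A strategy with one clock for each variable

### 3.1 Separable systems

The objective function will be handled by bisection. We therefore consider a system of $M$ inequalities on a product $X$ of compact intervals $X_1,\dots,X_n$:

$$G_i(x):=r_i+\sum_jG_{ij}(x_j)\le 0,\qquad G_{ij}=p_{ij}\varphi_j+q_{ij}\psi_j,\qquad i=1,\dots,M. \tag{7}$$

The rows are scaled so that the permitted violation is $1$. We assume that $p_{ij},q_{ij}\ge0$, and that $\varphi_j,\psi_j$ are convex and twice continuously differentiable, with $\varphi_j'>0>\psi_j'$ on $X_j$. We also assume that numbers $\kappa_j\ge1$ are known such that

$$p_{ij}(\varphi_j')^2\le\kappa_j^2\varphi_j'',\qquad q_{ij}(\psi_j')^2\le\kappa_j^2\psi_j''\qquad\text{on }X_j,\text{ for all }i. \tag{8}$$

Let $B$ be a known upper bound for all $\kappa_j$ and for all oscillations $\max_XG_i-\min_XG_i$. As before, $N_j\ge1$ is the number of rows in which $x_j$ appears.

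If $\sum_ip_{ij}=0$ or $\sum_iq_{ij}=0$, one endpoint of $X_j$ is best for all rows, and we fix $x_j$ there. We may thus assume that both sums are positive. By (8), $\varphi_j$ and $\psi_j$ are then strictly convex. We write $\xi_j(P,Q)$ for the minimizer of $P\varphi_j+Q\psi_j$ on $X_j$, and assume that it is computed in $O(1)$ operations, as in (6).

### 3.2 The algorithm

The algorithm is described in a continuous time $t$. For each row it keeps an accumulated violation $V_i$. For each variable it keeps two sums $P_j,Q_j$, the value $x_j=\xi_j(P_j,Q_j)$, an accumulated value $A_j$, and a bound $h_j$ on its next step. These determine

$$\lambda_i=e^{V_i},\qquad a_j=\sum_i\lambda_ip_{ij},\qquad b_j=\sum_i\lambda_iq_{ij},$$

$$R_j=\frac{a_j}{P_j}+\frac{b_j}{Q_j},\qquad \nu_j=\frac1{h_j}+3\kappa_jR_j. \tag{9}$$

**Algorithm 1: Approximate solution of the system (7)**

**Step 1.** *Initialization.* Set $t=1/B$, $Y=16MB$ and $T=\ln Y$. For all $i$ and $j$, set
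$$P_j=\sum_ip_{ij},\quad Q_j=\sum_iq_{ij},\quad x_j=\xi_j(P_j,Q_j),\quad h_j=t,\quad A_j=tx_j,\quad V_i=tG_i(x).$$

**Step 2.** *Evolution between updates.* With $P$, $Q$ and $x$ fixed, let
$$\dot V_i=G_i(x),\qquad \dot A_j=x_j,\qquad \dot h_j=\begin{cases}1,& h_j<1/\kappa_j,\\ 0,& h_j=1/\kappa_j.\end{cases}$$
The clock of variable $j$ rings with instantaneous intensity $\nu_j$. If time $T$ is reached before any clock rings, go to Step 4.

**Step 3.** *Update of the variable $j$ whose clock rang.* Compute $a_j$, $b_j$ and $\tau=1/\nu_j$ from the current state. Set
$$P_j\leftarrow P_j+\tau a_j,\qquad Q_j\leftarrow Q_j+\tau b_j,\qquad x_j^+=\xi_j(P_j,Q_j),$$
$$V_i\leftarrow V_i+\tau\big(G_{ij}(x_j^+)-G_{ij}(x_j)\big)\ \text{ for all } i,\qquad A_j\leftarrow A_j+\tau(x_j^+-x_j).$$
Set $x_j\leftarrow x_j^+$ and $h_j\leftarrow\tau$, and charge $N_j$ units of work. If the total charge exceeds $244\,T^2\sum_jN_j\kappa_j$, stop with failure. Otherwise, go to Step 2.

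**Step 4.** *Output.* Set $\bar x=A/T$. Return $\bar x$ if $\max_iG_i(\bar x)\le1$. Otherwise, stop with failure.

The quantities in (9) are not kept up to date between updates. Lemma 5 shows how the clocks are simulated without doing so.

## 4 Theoretical analysis

**Theorem 1.** *Under the assumptions of Section 3.1, Algorithm 1 can be implemented so that it always stops after*
$$O\Big(\Big(M+\sum_jN_j\kappa_j\Big)\log^3(2MnB)\Big)$$
*operations. If the system (7) has a solution in $X$, then with probability at least $1/2$ the algorithm returns $\bar x\in X$ with $G_i(\bar x)\le1$ for all $i$.*

The proof needs five lemmas. From (9) and $h_j\le1/\kappa_j$, every update of variable $j$ satisfies

$$\tau\le h_j,\qquad \tau R_j\le\tfrac13,\qquad 3\kappa_j^2\tau^2R_j\le1. \tag{10}$$

The first lemma shows that $V$ controls the violation at the averaged point.

**Lemma 1.** *At every time $t$, we have $A/t\in X$ and $G_i(A/t)\le V_i/t$ for all $i$.*

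**Proof:** We claim that there are nonnegative measures $\pi_j$ on $X_j$, of total mass $t$ and with mass at least $h_j$ at the point $x_j$, such that
$$A_j=\int z\,d\pi_j(z),\qquad V_i=tr_i+\sum_j\int G_{ij}\,d\pi_j.$$
Initially, put all the mass at $x_j$. During Step 2, add mass at $x_j$ at unit rate; $h_j$ grows at most at that rate. In Step 3, move the mass $\tau$ from $x_j$ to $x_j^+$, which is possible because $\tau\le h_j$. This proves the claim, and Jensen's inequality gives the result. ■

The next lemma shows that the second-order growth of the multipliers in an update is covered by the curvature accumulated in $P_j$ and $Q_j$. Write

$$\Phi_j=P_j\varphi_j+Q_j\psi_j,\qquad \mathcal L_j=a_j\varphi_j+b_j\psi_j=\sum_i\lambda_iG_{ij}.$$

**Lemma 2.** *Let $\Phi_j$ and $\mathcal L_j$ be taken just before an update of variable $j$. The update changes $\sum_i\lambda_i$ by at most*
$$\tau\big(\mathcal L_j(x_j^+)-\mathcal L_j(x_j)\big)+\Phi_j(x_j^+)-\Phi_j(x_j).$$

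**Proof:** We omit the index $j$ where possible, mark new values with $+$, and put $\Delta_i=G_{ij}(x^+)-G_{ij}(x)$.

We first bound $\Delta_i$. Let $\chi=\ln\varphi'-\ln(-\psi')$. By (8),
$$\kappa^2\chi'=\kappa^2\left(\frac{\varphi''}{\varphi'}+\frac{\psi''}{|\psi'|}\right)\ge p_{ij}\varphi'+q_{ij}|\psi'|\ge|G_{ij}'|.$$
Suppose that $x^+>x$. Then $x$ is not the right endpoint of $X_j$, and its optimality gives $\chi(x)\ge\ln(Q/P)$. Likewise, $x^+$ is not the left endpoint, so $\chi(x^+)\le\ln(Q^+/P^+)$. Therefore
$$\chi(x^+)-\chi(x)\le\ln(Q^+/Q)\le\tau R.$$
If $x^+<x$, the same argument gives $\chi(x)-\chi(x^+)\le\ln(P^+/P)\le\tau R$. In every case,

$$|\Delta_i|\le\kappa^2\tau R. \tag{11}$$

For a function $f$, let $D[f]=f(x^+)-f(x)-f'(x)(x^+-x)$. Since $\varphi'$ and $\psi'$ have opposite signs, (8) implies $(G_{ij}')^2\le\kappa^2G_{ij}''$. Hence $\exp(-G_{ij}/\kappa^2)$ is concave. With $w=\Delta_i/\kappa^2$, its tangent inequality at $x$ reads
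$$G_{ij}'(x)(x^+-x)\le\kappa^2(1-e^{-w}).$$
By (10) and (11), $|w|\le1/3$. Consequently,
$$D[G_{ij}]\ge\kappa^2(w-1+e^{-w})\ge\frac{\kappa^2w^2}{3}=\frac{\Delta_i^2}{3\kappa^2}.$$

The numbers $D[\varphi]$ and $D[\psi]$ are nonnegative, and $a\le RP$, $b\le RQ$. Moreover, $\Phi'(x)(x^+-x)\ge0$ because $x$ minimizes $\Phi$. It follows that

$$\sum_i\lambda_i\Delta_i^2\le3\kappa^2D[\mathcal L]\le3\kappa^2R\,D[\Phi]\le3\kappa^2R\,\big(\Phi(x^+)-\Phi(x)\big). \tag{12}$$

Finally, $|\tau\Delta_i|\le1/3$ by (10) and (11), so
$$\sum_i\lambda_i\big(e^{\tau\Delta_i}-1\big)\le\tau\sum_i\lambda_i\Delta_i+\tau^2\sum_i\lambda_i\Delta_i^2.$$
The first sum on the right equals $\mathcal L(x^+)-\mathcal L(x)$. For the second, apply (12) and $3\kappa^2\tau^2R\le1$. ■

In the next two lemmas, (7) has a solution $x^*\in X$ and the limit on the charge is ignored. Initially $G_i(x)\le G_i(x^*)+B\le B$, so $\lambda_i\le e$. Let $\vartheta$ be the first time at which $\max_i\lambda_i\ge Y$, and let $\vartheta=T$ if there is none.

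Denote the initial sums by $P_j^0,Q_j^0$. Before time $\vartheta$,

$$a_j\le YP_j^0,\qquad b_j\le YQ_j^0,\qquad R_j\le2Y. \tag{13}$$

Each update raises $1/h_j$ by at most $6\kappa_jY$. The intensities thus grow at most linearly with the number of updates, and almost surely there are finitely many updates up to $\vartheta$.

We use the compensation formula for jump processes [4]. If $Z$ is a function of the state just before an update, then

$$\mathbb E\sum_{\text{updates of } j}Z=\mathbb E\int Z\,\nu_j\,dt. \tag{14}$$

For $Z\ge0$, this holds with the sum and the integral taken up to $\vartheta$. For signed $Z$, we also stop at the $\ell$-th update, so that all quantities involved are bounded.

The following result bounds the number of updates of each variable separately.

**Lemma 3.** *The expected number of updates of variable $j$ up to time $\vartheta$ is at most $61\kappa_jT^2$.*

**Proof:** By (14), this number equals
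$$\mathbb E\int\nu_j\,dt=\mathbb E\int\frac{dt}{h_j}+3\kappa_j\,\mathbb E\int R_j\,dt.$$

Consider the second term. Since $\tau\nu_j=1$, (13) and (14) give
$$\mathbb EP_j(\vartheta)=P_j^0+\mathbb E\int a_j\,dt\le(1+YT)P_j^0,$$
and similarly for $Q_j$. By (10), an update increases $\ln(P_jQ_j)$ by
$$\ln(1+\tau a_j/P_j)+\ln(1+\tau b_j/Q_j)\ge\tau R_j/2.$$
Formula (14) and Jensen's inequality now yield

$$\mathbb E\int R_j\,dt\le2\,\mathbb E\ln\frac{P_j(\vartheta)Q_j(\vartheta)}{P_j^0Q_j^0}\le4\ln(1+YT)\le8T. \tag{15}$$

Consider the first term. Between updates, $1/h_j\le\kappa_j+\frac{d}{dt}\ln h_j$. The function $\ln h_j$ starts at $-\ln B$ and is never positive. Its total increase is therefore at most $\ln B$ plus the sum of its decreases at the updates.

An update decreases $\ln h_j$ by $\ln(h_j\nu_j)=\ln(1+z)$, where $z=3\kappa_jh_jR_j\le6Y$. Moreover,
$$\nu_j\ln(1+z)=\frac{(1+z)\ln(1+z)}{h_j}\le\frac z{h_j}\big(1+\ln(1+z)\big)\le3\kappa_jR_j\big(1+\ln(1+6Y)\big).$$
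Using (14) once more, together with (15), we obtain
$$\mathbb E\int\nu_j\,dt\le\kappa_jT+\ln B+24\kappa_jT\big(2+\ln(1+6Y)\big).$$
Since $T\ge\ln16$, we have $2+\ln(1+6Y)\le2.5\,T$ and $\kappa_jT+\ln B\le2\kappa_jT\le\kappa_jT^2$. ■

We now show that the multipliers are unlikely to reach $Y$.

**Lemma 4.** *With probability at least $3/4$, $\max_i\lambda_i<Y$ at all times $t\le T$.*

**Proof:** Define
$$E=\sum_i\lambda_i+\sum_j\big(\Phi_j(x_j^*)-\Phi_j(x_j)\big).$$
Every term is nonnegative, because $x_j$ minimizes $\Phi_j$. Initially the second sum equals $\sum_i(G_i(x^*)-G_i(x))\le MB$. Hence the initial value of $E$ is at most $eM+MB\le Y/4$.

Between updates, $\dot E=\sum_i\lambda_iG_i(x)$. An update of variable $j$ replaces $\Phi_j$ by $\Phi_j+\tau\mathcal L_j$, so it changes the second sum by
$$\tau\big(\mathcal L_j(x_j^*)-\mathcal L_j(x_j^+)\big)-\big(\Phi_j(x_j^+)-\Phi_j(x_j)\big).$$
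Adding the bound of Lemma 2, we see that $E$ changes by at most $\tau(\mathcal L_j(x_j^*)-\mathcal L_j(x_j))$. This update has intensity $1/\tau$. The total drift of $E$ is therefore at most
$$\sum_i\lambda_iG_i(x)+\sum_j\big(\mathcal L_j(x_j^*)-\mathcal L_j(x_j)\big)=\sum_i\lambda_iG_i(x^*)\le0.$$

Apply (14) up to the earlier of $\vartheta$ and the $\ell$-th update, and let $\ell\to\infty$. Fatou's lemma gives $\mathbb E\,E(\vartheta)\le Y/4$. If some $\lambda_i$ reaches $Y$ by time $T$, then $E(\vartheta)\ge Y$. Markov's inequality completes the proof. ■

All intensities vary continuously in time, and one update may affect all of them. The last lemma shows that the simulation is nevertheless local.

**Lemma 5.** *Algorithm 1 can be simulated exactly with $O(N_j\log(M+n))$ operations for each update of variable $j$, and $O((M+\sum_jN_j)\log(M+n))$ further operations.*

**Proof:** Put $w_{ij}=3\kappa_j(p_{ij}/P_j+q_{ij}/Q_j)$ and $W_i=\sum_jw_{ij}$, so that
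$$\nu_j=\frac1{h_j}+\sum_i\lambda_iw_{ij}.$$
We use $n+M$ auxiliary clocks. Clock $j$ of the first group has intensity $1/h_j$ and selects the variable $j$. Clock $i$ of the second group has intensity $\lambda_iW_i$ and selects the variable $j$ with probability $w_{ij}/W_i$. Together, they select $j$ with intensity $\nu_j$.

For each row, we store the slope $G_i(x)$, the time at which the row was last modified, and the value of $V_i$ at that time. The quantities $A_j$ and $h_j$ are stored in the same way. Any current value is then available in $O(1)$ operations. The nonzero weights $w_{ij}$ of each row are kept in a binary tree of partial sums, which supports changes and sampling in logarithmic time.

Until its data are modified, an auxiliary clock has intensity $1/\min\{h+s,1/\kappa_j\}$ or $We^{V+Gs}$, where $s$ is the elapsed time. Its next ring is found by equating the integral of this function to an independent standard exponential variable. The equation has a closed-form solution, or none, in which case the ring time is $+\infty$. The ring times are kept in a heap.

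An update of variable $j$ reads and modifies only the data of that variable and of its $N_j$ rows. We draw new ring times for these $N_j+1$ clocks, which include the one that rang. The other clocks keep their intensity functions, so their ring times remain valid by the lack of memory of the exponential distribution. Steps 1 and 4 need a constant number of passes over the data, and the construction of the trees and of the heap. ■

**Proof of Theorem 1:** The operation count follows from Lemma 5 and the limit on the charge. Suppose that (7) has a solution. By Lemma 3 and Markov's inequality, the charge accumulated up to $\vartheta$ exceeds the limit with probability at most $1/4$. By Lemma 4, with probability at least $3/4$ we have $\vartheta=T$ and $V_i(T)<\ln Y=T$ for all $i$. Hence, with probability at least $1/2$, Step 4 is reached with $V_i(T)<T$ for all $i$. Lemma 1 then gives $\bar x\in X$ and $G_i(\bar x)\le1$. ■

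## 5 Solving the MMA subproblems

### 5.1 The main result

We return to the notation of Section 2. Let $v^*$ denote the optimal value of the subproblem under consideration, and put $y_i^\circ=\max\{0,g_i(x^\circ)\}$.

**Theorem 2.** *Assume the move limits (4). Let $\varepsilon,\delta\in(0,1/2]$, and put*
$$\mathcal N=N+\varepsilon^{-1/2}\sum_jN_j\sqrt{\omega_j}\ \le\ 2N\varepsilon^{-1/2},\qquad \Lambda=\log\frac N{\varepsilon\delta}.$$

*(a) Suppose that $y$ is fixed at $0$ in (2) and that the resulting problem is feasible. Put $S=s_0$. A randomized algorithm uses $O(\mathcal N\Lambda^5)$ operations and, with probability at least $1-\delta$, returns $\hat x\in[\alpha,\beta]$ that satisfies, with $\hat y=0$,*

$$g_0(\hat x)+\sum_i\theta_i(\hat y_i)\le v^*+\varepsilon S,\qquad g_i(\hat x)-\hat y_i\le\varepsilon s_i,\quad i=1,\dots,m. \tag{16}$$

*(b) For problem (2) with its artificial variables, put $S=s_0+\sum_i\theta_i(y_i^\circ)$. With the same probability, $O((\mathcal N+m/\varepsilon)\Lambda^5)$ operations produce $\hat x\in[\alpha,\beta]$ and $\hat y\ge0$ that satisfy (16).*

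*The implied constants are absolute.*

**Proof:** For each level $v$ we construct a system of the form (7) with two properties:

* (i) it has a solution whenever $v\ge v^*$;
* (ii) at any point where all $G_i\le1$, the objective function of (2) is at most $v+2\varepsilon S$, and $g_i(x)-y_i\le2\varepsilon s_i$ for $i\ge1$.

*The system for (a).* Take $G_0=(g_0-v)/(\varepsilon S)$ and $G_i=g_i/(\varepsilon s_i)$. Properties (i) and (ii) are immediate. The functions $\varphi_j=1/(u_j-x_j)$ and $\psi_j=1/(x_j-l_j)$ satisfy
$$(\varphi_j')^2=\tfrac12\varphi_j\varphi_j'',\qquad(\psi_j')^2=\tfrac12\psi_j\psi_j''.$$
By (4), both $p_{ij}\varphi_j$ and $q_{ij}\psi_j$ are at most $10\omega_js_i$. Thus the scaled rows satisfy (8) with

$$\kappa_j^2=\max\{1,\,5\omega_j/\varepsilon\}. \tag{17}$$

The minimizers $\xi_j$ are given by (6).

*The system for (b).* Let $(x^*,y^*)$ be optimal, so that $y_i^*=\max\{0,g_i(x^*)\}$. Comparing with the feasible point $(x^\circ,y^\circ)$ and using (5), we find
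$$\sum_i\theta_i(y_i^*)\le S,\qquad|y_i^*-y_i^\circ|\le9s_i.$$
We may therefore restrict $y_i$ to the compact interval on which $y_i\ge0$, $\theta_i(y_i)\le S$ and $|y_i-y_i^\circ|\le9s_i$. On this interval, define the quadratics
$$\tilde\varphi_i(y)=\theta_i(y)+\frac{\varepsilon c_i^2y^2}{S},\qquad \tilde\psi_i(y)=-y-\varepsilon s_i+\frac{\varepsilon(y-y_i^\circ)^2}{81s_i},$$
and take
$$G_0=\frac{g_0(x)+\sum_i\tilde\varphi_i(y_i)-\varepsilon S-v}{\varepsilon S},\qquad G_i=\frac{g_i(x)+\tilde\psi_i(y_i)}{\varepsilon s_i}.$$

We have $-y-\varepsilon s_i\le\tilde\psi_i(y)\le-y$ and $\tilde\varphi_i\ge\theta_i$. We also have $\sum_i(c_iy_i^*)^2\le S^2$. These inequalities give (i) and (ii).

Since $S\ge s_0$, (17) is still valid for the variables $x_j$. For the variable $y_i$, the bounds $c_iy\le S$ and $d_iy^2\le2S$ give
$$0<\tilde\varphi_i'\le2c_i+d_iy,\qquad(\tilde\varphi_i')^2\le8c_i^2+4Sd_i\le\frac{4S}\varepsilon\,\tilde\varphi_i''.$$
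Similarly,
$$-\tfrac{11}9\le\tilde\psi_i'\le-\tfrac79,\qquad(\tilde\psi_i')^2\le\frac{61s_i}\varepsilon\,\tilde\psi_i''.$$
So $y_i$, which appears in two rows, satisfies (8) with $\kappa=8/\varepsilon$. Its minimizer $\xi$ is that of a quadratic on an interval.

In both cases, $B=30(m+1)/\varepsilon$ is admissible. By Theorem 1, one run of Algorithm 1 costs $O(\mathcal N\Lambda^3)$ operations in case (a) and $O((\mathcal N+m/\varepsilon)\Lambda^3)$ in case (b).

*The search for the level.* By (5), $v^*\in[r_0,r_0+10S]$. We bisect over the levels $r_0+\ell\varepsilon S$, with $0\le\ell\le\lceil10/\varepsilon\rceil$. At each tested level we make $O(\Lambda)$ independent runs, and accept the level if one of them returns a point.

Only $O(\Lambda)$ levels are tested. By (i) and Theorem 1, with probability at least $1-\delta$ every tested level $v\ge v^*$ is accepted. In that event, the search ends at an accepted level $v$ that is either the lowest level or directly above a rejected one. Hence $v\le v^*+\varepsilon S$. By (ii), the corresponding point satisfies (16) with $3\varepsilon$ in place of $\varepsilon$. It remains to replace $\varepsilon$ by $\varepsilon/3$. ■

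Two special cases are worth noting. If $N=(m+1)n$, as in [11], the term $m/\varepsilon$ is at most $N\varepsilon^{-1/2}$ for all $\varepsilon\ge n^{-2}$. If no variable has a share larger than $O(1/n)$ in any model, case (a) reaches the accuracy $\varepsilon=1/n$ in $\tilde O(N)$ operations.

### 5.2 Models without move limits

For the min-max form of the subproblem, the move limits are unnecessary, and arbitrary powers may be used.

**Corollary 1.** *Let $H_i(z)=\sum_j\big(p_{ij}\varphi_j(z_j)+q_{ij}\psi_j(z_j)\big)$, $i=1,\dots,M$, have nonnegative coefficients, $N$ of them nonzero, with at least one in each row and for each variable. For each $j$, let $(\varphi_j,\psi_j)$ be one of the following:*

* *the pair $\big(1/(u_j-z),\,1/(z-l_j)\big)$, on a compact subinterval of $(l_j,u_j)$;*
* *a pair $(z^{\gamma_j},\,z^{-\gamma_j'})$ with $\gamma_j,\gamma_j'>0$, on a compact subinterval of $(0,\infty)$.*

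*Then, for $\varepsilon,\delta\in(0,1/2]$, the function $\max_iH_i$ can be minimized within a factor $1+\varepsilon$, with probability at least $1-\delta$, in $O(N\varepsilon^{-1/2}\Lambda^5)$ operations.*

**Proof:** For a pair of powers, take $\ln z$ as the variable. In both cases, $(\varphi_j')^2\le\varphi_j\varphi_j''$ and $(\psi_j')^2\le\psi_j\psi_j''$, and $\xi_j$ has a closed form.

Let $v^*$ be the optimal value. At the minimizer of the separable function $\sum_iH_i$, the value $v_0$ of $\max_iH_i$ lies in $[v^*,Mv^*]$.

For a level $v$, shrink each interval to the points where $p_{ij}\varphi_j\le v$ and $q_{ij}\psi_j\le v$ for all $i$. Reject the level if an interval becomes empty. If $v\ge v^*$, no optimal point is lost. The system $G_i=(H_i-v)/(\varepsilon v)$ satisfies (8) with $\kappa_j=\varepsilon^{-1/2}$, and $B=2n/\varepsilon$ is admissible.

Now bisect, as in Theorem 2, over the levels $v_0(1+\varepsilon)^{-\ell}$, down to the first one below $v_0/M$. This gives the factor $(1+\varepsilon)^2$, and we replace $\varepsilon$ by $\varepsilon/3$. ■

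The choice $\gamma_j=\gamma_j'=1$ gives the models of CONLIN [9]. By homogeneity, the corollary also covers the minimization of $\sum_jw_j/z_j$, with $w>0$, under packing constraints. For this fair packing problem, the width-independent method of [5] takes $\tilde O(\varepsilon^{-2})$ passes over the data. That method is parallel, which ours is not.

### 5.3 The exponent

By [11, eq. (20)], the curvature of the MMA Lagrangian in the variable $x_j$ contains the term $2\sum_i\lambda_i|\partial f_i/\partial x_j|/\sigma_j$. Up to scaling, this is the curvature of the regularizer with which Sherman [17] solved the *box-simplex game*

$$\min_{x\in[-1,1]^n}\max_i\,(Cx-b)_i,\qquad\sum_j|C_{ij}|\le1\ \text{ for all } i, \tag{18}$$

to additive accuracy $\zeta$ in $\tilde O(N\zeta^{-1})$ operations. Here $N$ counts the nonzero entries of $C$, which is assumed to have no zero row or column. This connection relates the two exponents.

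**Proposition 1.** *If the conclusion of Theorem 2(a) can always be obtained in $\tilde O(N\varepsilon^{-\gamma})$ operations, then (18) can be solved to accuracy $\zeta$, with high probability, in $\tilde O(N\zeta^{-2\gamma})$ operations.*

**Proof:** Let $\zeta\le1/2$ and $\sigma=1/\zeta$. Take $x^\circ=0$, $u_j=-l_j=\sigma$, $p_{ij}=\sigma^2\max\{0,C_{ij}\}$ and $q_{ij}=\sigma^2\max\{0,-C_{ij}\}$, and choose $r_i$ so that $g_i(0)=-b_i$. The box $[-1,1]^n$ satisfies (4), and $s_i\le\sigma$. The identity
$$\frac{\sigma^2}{\sigma-z}=\sigma+z+\frac{z^2}{\sigma-z}$$
shows that $0\le g_i(x)-(Cx-b)_i\le2\zeta$ on the box.

Apply the assumed algorithm to the constraints $g_i-v\le0$, with objective function $g_1$ and $\varepsilon=\zeta^2$. Stop it at its operation bound and check its output. If $v$ exceeds the value of the game by $2\zeta$ or more, it returns, with high probability, a point with $\max_i(Cx-b)_i\le v+\zeta$. The value of the game is within $1$ of $\max_i(-b_i)$, so bisection on $v$ gives the accuracy $O(\zeta)$. ■

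Thus Theorem 2 contains a randomized form of Sherman's bound, and any $\gamma<1/2$ would improve that bound. This is a reduction and not an unconditional lower bound.

## 6 Global convergence with inexact subproblems

The points produced by Theorem 2 may violate the model constraints slightly. The summable relaxation of [11] accommodates errors of this kind, as the following direct argument shows.

Let $f_0,\dots,f_m$ be continuously differentiable, write $f_i^+=\max\{0,f_i\}$, and put
$$F=f_0+\sum_i\theta_i(f_i^+).$$
The *enlarged problem* of [11, 21] is (2) with the functions $f_i$ in place of $g_i$ and with the box of (1). It is equivalent to the minimization of $F$ on that box.

Consider outer iterates $x^{(k)}$ generated with the models of [11, 21]. These models agree with $f_i$ to first order at $x^{(k)}$ and depend continuously on $(x^{(k)},\sigma,\rho)$. They are used on the part of the box where $|x_j-x_j^{(k)}|\le0.9\sigma_j$. Let $v_k^*$ be the optimal value of the subproblem accepted at iteration $k$. Its predicted decrease is $\Gamma_k=F(x^{(k)})-v_k^*\ge0$.

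**Proposition 2.** *Suppose that the parameters $(\sigma,\rho)$ of the accepted subproblems remain in a compact set of positive vectors. Suppose also that $x^{(k+1)}$, with some $\hat y\ge0$, satisfies (16) with accuracy $\varepsilon_k$, and satisfies the relaxed conservative condition*
$$f_i(x^{(k+1)})\le g_i(x^{(k+1)})+\mu_k,\qquad i=0,\dots,m,$$
*with $\mu_k\ge0$. Then, for every $K$,*

$$\sum_{k\le K}\Gamma_k\le F(x^{(1)})-\min F+C_0\sum_{k\le K}(\varepsilon_k+\mu_k), \tag{19}$$

*where $C_0$ depends only on upper bounds for the $s_i$, the $f_i^+$ and $\sum_i(c_i+d_i)$. If $\sum_k(\varepsilon_k+\mu_k)<\infty$, then $(x^*,f^+(x^*))$ is a KKT point of the enlarged problem for every limit point $x^*$ of the iterates.*

**Proof:** Let $\bar s$ bound the $s_i$ and let $\bar f$ bound the $f_i^+$. By the hypotheses, $f_i^+(x^{(k+1)})\le\hat y_i+\varepsilon_k\bar s+\mu_k$. Since $\theta_i$ is convex and increasing,
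$$F(x^{(k+1)})\le v_k^*+\varepsilon_kS+\mu_k+(\varepsilon_k\bar s+\mu_k)\sum_i\theta_i'(\bar f).$$
Here $S\le\bar s+\sum_i\theta_i(\bar f)$. Summing over $k$ gives (19).

In the summable case, $\Gamma_k\to0$. Take a subsequence along which $(x^{(k)},\sigma,\rho)$ converges to $(x^*,\sigma^*,\rho^*)$, and let $g_i^*$ be the limit models. Any point $x$ of the box with $|x_j-x_j^*|<0.9\sigma_j^*$ for all $j$ is eventually admissible in the subproblems. Passing to the limit gives
$$F(x^*)\le g_0^*(x)+\sum_i\theta_i\big(\max\{0,g_i^*(x)\}\big),$$
with equality at $x=x^*$. So $(x^*,f^+(x^*))$ minimizes the convex limit subproblem locally, with inactive move limits. That subproblem satisfies Slater's condition, because $y$ may be taken large. Its KKT conditions at this point are those of the enlarged problem, since the models are exact to first order. ■

For example, take $\varepsilon_k=\mu_k=(k+2)^{-1}\ln^{-2}(k+2)$. Give the $\ell$-th subproblem of iteration $k$ the failure probability $\delta/(3k^2\ell^2)$, with $\ell\ge1$. With probability at least $1-\delta$, all subproblems are then solved as required, and each one in iteration $k$ costs $\tilde O(N\sqrt k+mk)$ operations.

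## 7 Conclusions

We have shown that the closed-form minimizers of the dual approach are enough to solve MMA subproblems in nearly linear time at an accelerated rate. Under the usual move limits, relative accuracy $\varepsilon$ is reached with high probability in $\tilde O(N\varepsilon^{-1/2})$ operations for a feasible subproblem without artificial variables. Including those variables adds $\tilde O(m/\varepsilon)$ operations. The constants do not depend on the data. The reason is that the two sums governing each variable only increase, so that each variable needs frequent updates only during a small part of the run.

Several questions remain. We do not know whether a deterministic method, or one that uses only full evaluations of the dual function, can attain the same bound. We also do not know whether the term $m/\varepsilon$ can be removed. The practical performance of Algorithm 1 against the solvers of [11, 20] has not been tested.
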